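# THE NUMBER AND THE CHOICE OF TRACES NEEDED TO ESTIMATE SUB-SUMS OF EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a Hermitian $n\times n$ matrix with eigenvalues $1\ge x_1\ge\dots\ge x_n\ge0$. A sum $x_k+\dots+x_l$ of $w<n$ consecutive eigenvalues is to be estimated from the exact values of $\operatorname{trace}g_1(A),\dots,\operatorname{trace}g_d(A)$, where the continuous functions $g_j$ may be chosen freely in advance. We show that arbitrary accuracy is attainable if and only if $d\ge\kappa=\min\{l,\,n-k+1,\,n-w+1\}$. For $d\le\kappa/1000$ we determine the least worst-case error up to absolute constants, uniformly in all parameters. For the sum of the upper half of the spectrum it is of order $nd^{-3/2}$ in this range, while the first $d$ powers give order $n/d$. If each function may depend on the traces already seen, the number of traces needed to find the whole spectrum with arbitrary accuracy is $\lfloor\log_2n\rfloor+1$ or $\lfloor\log_2n\rfloor+2$.

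MSC: Primary: 15A42 Inequalities involving eigenvalues; Secondary: 41A46 Widths; 26D15 Inequalities for sums.

Keywords: Eigenvalue estimation, Sub-sums, Traces, Optimal recovery.

## 0. Introduction

Let $1\le k\le l\le n$ with $(k,l)\ne(1,n)$, and let $\mathcal D_n=\{\mathbf x\in\mathbb R^n:1\ge x_1\ge\dots\ge x_n\ge0\}$. For a continuous map $g=(g_1,\dots,g_d):[0,1]\to\mathbb R^d$ write
$$S_g(\mathbf x)=\sum_{i=1}^ng(x_i),\qquad S^{kl}(\mathbf x)=x_k+\dots+x_l .$$
If $\mathbf x$ is the spectrum of $A$, then $S_g(\mathbf x)$ lists the traces of $g_1(A),\dots,g_d(A)$. The best bounds for $S^{kl}$ that these data allow are its minimum and maximum on a level set of $S_g$. Define
$$\Delta(g)=\max\{S^{kl}(\mathbf x)-S^{kl}(\mathbf y):\mathbf x,\mathbf y\in\mathcal D_n,\ S_g(\mathbf x)=S_g(\mathbf y)\},\qquad E_d=\inf_g\Delta(g).$$
Thus $\Delta(g)$ is the largest distance that can occur between the two bounds, and $E_d/2$ is the infimum of the worst-case errors of all methods using $d$ traces fixed in advance.

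Kovačec, Merikoski, Pikhurko and Virtanen [KMPV], extending Wolkowicz and Styan [WS], found these bounds when $d=2$, $g_1$ is the identity and $g_2$ is strictly convex. They tried four choices of $g_2$ on one matrix. The determinant gave the best lower bound for the smallest eigenvalue and the worst upper bound for the largest; for the fourth power it was the other way round. This raises the question treated here: which traces should one use, and how many?

The answer depends on the width $w=l-k+1$ and on
$$\omega=\min\{w,n-w\},\qquad\kappa=\min\{l,\ n-k+1,\ n-w+1\}.$$
We prove that $E_d=0$ exactly when $d\ge\kappa$. Our main result is that, with absolute constants,
$$E_d\ \asymp\ \frac\omega d\,\min\left\{1,\ \frac{\log\bigl(1+\frac n{\omega\sqrt d}\bigr)}{\log\bigl(1+\frac n\kappa\bigr)}\right\}\qquad\text{for }1\le d\le\frac\kappa{1000}.\tag{1}$$
The upper estimate holds for every $d$ and is achieved by explicit functions. In the range of (1), the first $d$ powers never do better than order $\omega/d$, so they can miss the optimum by a factor of order $\sqrt d$. For a single eigenvalue, $E_d=1/(d+1)$ for every $d<\kappa$. For wide sub-sums and $\kappa/1000<d<\kappa$ we do not determine the order of $E_d$.

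Work on eigenvalue bounds usually takes the traces as given; see [AOSS], [KV], [Sa] for many powers. For freely chosen functions the closest result known to us is that of Wagstaff et al. [WFEOP]. They show by the Borsuk–Ulam theorem that $n-1$ sums $\sum_ig_j(x_i)$ do not suffice to approximate the alternating sum of the $x_i$.

The exponent $3/2$ is known from the widths of the Sobolev class $W_1^2$ in the uniform norm; see [I], [Ka], [H], [P2]. That linear theory corresponds to spectral measures with arbitrary real weights. Our spectra consist of $n$ unit masses, and the theorem on $\kappa$ shows that this can change the answer completely. The new points in (1) are that the linear rate survives until $d$ is a fixed fraction of $\kappa$, however irregular $g$ is, and the exact dependence on the position and width of the sub-sum.

Section 1 collects four lemmas. In section 2, lemma 5 gives the motion behind the lower estimate in (1), lemma 6 constructs the test functions, and theorems 7 and 8 are the main results. Section 3 treats traces chosen one after another. Section 4 works out three cases, and section 5 has remarks on convex test functions and on what remains open.

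## 1. Notation and Basic Lemmas

a. We use the following conventions.

| | |
|---|---|
| $\mathbf 1_r$; $\mathbf e_i$ | the $r$-tuple of ones; the $i$-th unit vector. |
| $s_+$ | $\max\{s,0\}$. |
| $a\lesssim b$; $a\asymp b$ | $a\le Cb$ with an absolute constant $C$; $a\lesssim b\lesssim a$. |
| $T(I)$; $B(I)$ | the set $\{g(s)-g(t):s,t\in I\}$ for a closed interval $I$; its convex hull. |
| $Z,\ \tau,\ \Lambda$ | $n/(\omega\sqrt d)$, $\ \log(1+Z)$, $\ \log(1+n/\kappa)$. |
| $\mathbf x^*$ | the reflected tuple $(1-x_n,\dots,1-x_1)$. |
| $\triangleright,\ \triangleleft$ | enclose the proof of a claim. |

Note that $\omega\le\kappa\le n$ and $\omega\le n/2$. Reflection replaces $(k,l)$ by $(n+1-l,n+1-k)$ and leaves $\omega,\kappa,E_d$ unchanged. Also, $E_d$ is nonincreasing in $d$.

b. The first two lemmas settle the case of a single eigenvalue.

**Lemma 1** For $d\ge0$ and $\eta>0$ there is a $g$ with $d$ components such that $S_g(\mathbf x)=S_g(\mathbf y)$ implies $|x_i-y_i|\le\frac1{d+1}+\eta$ for all $i$. Hence, for $d\ge1$, we have $E_d\le w/(d+1)$ and $E_d\le\omega/d$.

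Proof. Let $g_j$ increase from $0$ to $1$ within distance $\eta/2$ of $j/(d+1)$ and be constant on either side. If $x_i-y_i>\frac1{d+1}+\eta$, then for some $j$ we have $g_j(x_i)=1$ and $g_j(y_i)=0$. So $S_{g_j}(\mathbf x)\ge i>S_{g_j}(\mathbf y)$. This proves the first assertion and $E_d\le w/(d+1)$. Using the identity and $d-1$ such functions, and estimating the $n-w$ entries outside the sub-sum, gives $E_d\le(n-w)/d$. ∎

The next lemma is a form of the Hobby–Rice theorem [HR], with the proof of Pinkus [P1].

**Lemma 2** Let $g$ have $d<n$ components. There is a $\mathbf u\in\mathbb R^{d+1}$ with $\sum|u_j|=1$ and the following property. For all $1\le i_1<\dots<i_{d+1}\le n$ there are $\mathbf x,\mathbf y\in\mathcal D_n$ with $S_g(\mathbf x)=S_g(\mathbf y)$ and $\mathbf x-\mathbf y=\sum_ju_j\mathbf e_{i_j}$.

Proof. For $\mathbf u$ with $\sum|u_j|=1$ put $t_0=1$ and $t_j=t_{j-1}-|u_j|$. The map $\mathbf u\mapsto\sum_j\operatorname{sgn}(u_j)(g(t_{j-1})-g(t_j))$ is continuous and odd, so by the Borsuk–Ulam theorem it has a zero $\mathbf u$.

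At position $i_j$ let $(x_{i_j},y_{i_j})$ be $(t_{j-1},t_j)$ if $u_j>0$, and $(t_j,t_{j-1})$ otherwise. For $i_j<i<i_{j+1}$ put $x_i=y_i=t_j$, where $i_0=0$ and $i_{d+2}=n+1$. ∎

c. The following lemma lets us pass from real weights to unit masses at a cost of $O(d)$ entries. Its proof is the argument of Kane [K, theorem 4].

**Lemma 3** Let $T\subset\mathbb R^d$ be compact and path-connected, with $0\in T=-T$, and let $B=\operatorname{conv}T$. For real $r\ge0$, every $z\in rB$ is a sum of at most $2r+5d$ elements of $T$.

Proof. We work in the span of $T$, which we may assume nonzero. Choose a polytope $P\supseteq\frac12B$ with vertices in $T$, and triangulate its boundary without new vertices. Every point $y$ is uniquely $\sum_v\alpha_vv$, where the $\alpha_v\ge0$ vanish outside one simplex. The $\alpha_v$ are continuous in $y$, at most $d$ of them are nonzero, and $\sum\alpha_v\le s$ for $y\in sP$.

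For each vertex $v$ take a path $\pi_v:[0,1]\to T$ from $0$ to $v$, and put
$$F(y)=\sum_v\bigl(\lfloor\alpha_v\rfloor v+\pi_v(\alpha_v-\lfloor\alpha_v\rfloor)\bigr).$$
Then $F$ is continuous and $y-F(y)\in2dB$. With $s=2r+4d$, the map $y\mapsto z+y-F(y)$ sends $sP$ into $(r+2d)B\subseteq sP$. By Brouwer's theorem it has a fixed point $y$. Then $z=F(y)$ is a sum of at most $s+d$ elements of $T$. ∎

The last lemma finds, in a long enough sequence of sets, one that is dominated by the others, with little use made of the later ones. The determinant argument is of the kind used in [Kh] and [CMP].

**Lemma 4** Let $T_1,\dots,T_N\subset\mathbb R^d$ be compact, with $0\in T_i=-T_i$. Let $0<\delta\le1$ and $1\le\rho\le\delta^{-2}$, and assume
$$N>16d+2d\,\frac{\log(1/\delta)}{\log(2\rho)}.$$
Then for some $i$ we have $T_i\subseteq4\sqrt{\rho d}\,(B^-+\delta B^+)$. Here $B^-$ and $B^+$ are the convex hulls of $\{0\}\cup\bigcup_{j<i}T_j$ and $\{0\}\cup\bigcup_{j>i}T_j$.

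Proof. We work in the span of all the sets, which we may assume nonzero. Let $\mathcal Q=\operatorname{conv}\{vv^\top:v\in\bigcup T_i\}$, and let $Q^*\in\mathcal Q$ have maximal determinant. It is positive definite. Write $Q^*=\sum q_iQ_i$ with $q_i\ge0$, $\sum q_i=1$ and $Q_i\in\operatorname{conv}\{vv^\top:v\in T_i\}$.

Start with $Q=\delta^2Q^*\in\mathcal Q$ and visit $i=1,\dots,N$ in turn. If some $v\in T_i$ has $v^\top Q^{-1}v>8\rho d$, replace $Q$ by $(1-\frac1{2d})Q+\frac1{2d}vv^\top$ and go on to $i+1$. Such an update keeps $Q$ in $\mathcal Q$ and multiplies its determinant by at least $(1-\frac1{2d})^d\cdot4\rho\ge2\rho$. So there are at most $2d\log(1/\delta)/\log(2\rho)$ updates. Also, fewer than $16d$ indices have $q_i>1/(16d)$. Hence some $i$ has $q_i\le1/(16d)$ and causes no update.

At that moment $Q=Q'+c\,\delta^2q_iQ_i$ with $0<c\le1$. Here $Q'=\sum_sp_su_su_s^\top$ with $p_s\ge0$ and $\sum p_s\le1$, and each $u_s$ lies in $B^-$ or in $\delta B^+$. Since
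$$\operatorname{trace}(Q^{-1}c\,\delta^2q_iQ_i)\le\delta^2q_i\cdot8\rho d\le\tfrac12,$$
the matrix $Q'-\frac12Q$ is positive semidefinite. For $v\in T_i$ we have $v=\sum_sp_s(u_s^\top Q'^{-1}v)u_s$, and by the Cauchy–Schwarz inequality
$$\sum_sp_s|u_s^\top Q'^{-1}v|\le(v^\top Q'^{-1}v)^{1/2}\le4\sqrt{\rho d}.$$
As $B^\pm$ are symmetric and convex, the lemma follows. ∎

## 2. Traces Chosen in Advance

The motions of [KMPV] move three blocks of entries so that two sums are conserved. We spread one block, and use lemma 3 to restore all $d$ sums with entries lying above and below it.

**Lemma 5** Let $0\le\alpha<\beta\le1$ and $r^-,r^+\ge0$, and suppose that
$$T([\alpha,\beta])\subseteq r^-B([0,\alpha])+r^+B([\beta,1]).$$
Let $a$ be an integer with $1\le a\le w$ such that
$$4ar^++5d+2a\le l,\qquad4ar^-+5d+2a\le n-l .$$
Then $\Delta(g)\ge a(\beta-\alpha)/4$.

Proof. Let $\gamma=(\alpha+\beta)/2$. The vector $z=a(g(\gamma)-g(\beta))+a(g(\gamma)-g(\alpha))$ is $z^-+z^+$ with $z^-\in2ar^-B([0,\alpha])$ and $z^+\in2ar^+B([\beta,1])$. By lemma 3 there are decreasing tuples $\mathbf x^+,\mathbf y^+$ with entries in $[\beta,1]$, of a common length at most $4ar^++5d$, such that $S_g(\mathbf x^+)-S_g(\mathbf y^+)=z^+$. Choose $\mathbf x^-,\mathbf y^-$ in $[0,\alpha]$ for $z^-$ in the same way. Consider the $n$-tuples
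$$\mathbf x=(\mathbf x^+,\ \beta\mathbf 1_s,\ \beta\mathbf 1_a,\alpha\mathbf 1_a,\ \alpha\mathbf 1_{s'},\ \mathbf x^-),\qquad\mathbf y=(\mathbf y^+,\ \beta\mathbf 1_s,\ \gamma\mathbf 1_{2a},\ \alpha\mathbf 1_{s'},\ \mathbf y^-).$$
They lie in $\mathcal D_n$ and satisfy $S_g(\mathbf x)=S_g(\mathbf y)$.

By the hypotheses we can choose $s,s'$ so that the middle block of length $2a$ occupies the positions $l-a+1,\dots,l+a$. We can also make it occupy $l+1,\dots,l+2a$. The block contributes $a(\beta-\alpha)/2$ to $S^{kl}(\mathbf x)-S^{kl}(\mathbf y)$ in the first case and $0$ in the second. The other contributions are the same in both cases. So in one of them the difference has modulus at least $a(\beta-\alpha)/4$. ∎

We now construct the test functions. Treating dyadic levels separately with nearly orthogonal vectors is a standard method in the theory of widths [H], [P2], and the vectors we use are those of [A]. The logarithms in (1) come from an exponential weight, combined with the exact orthogonality of the vectors of neighbouring intervals.

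**Lemma 6** There is an absolute constant $d_0$ such that $E_d\lesssim\omega\tau/(d\Lambda)$ whenever $d\ge d_0$ and $\tau\le\Lambda/4$.

Proof. Throughout, $d$ is large. From $Z\ge\max\{2,n/\kappa\}/\sqrt d$ we get $\tau\gtrsim d^{-1/2}$ and $\Lambda\le\tau+\frac12\log d$. Hence $\Lambda\le\log d$. Put $C_0=32000$ and
$$h_0=\frac{C_0(1+\tau)}{d\Lambda}.$$
Let $h$ be the power of $2$ with $\frac12C_0\tau/(d\Lambda)<h\le C_0\tau/(d\Lambda)$. Then $h\lesssim1/d$. Let $G=h\mathbb Z\cap[0,1]$, and for $0\le j\le n$ define
$$U_{\mathbf x}(t)=\sum_i(x_i-t)_+,\qquad\hat S_j(\mathbf x)=\min_{t\in G}\,(jt+U_{\mathbf x}(t)).$$
Thus $\hat S_0=0$ and $\hat S_n=S^{1n}$.

Claim 1. $|S^{kl}(\mathbf x)-\hat S_l(\mathbf x)+\hat S_{k-1}(\mathbf x)|\le\omega h$.

$\triangleright$ For $j\in\{i-1,i\}$ the convex function $jt+U_{\mathbf x}(t)$ is minimal at $t=x_i$. So its minimum over $G$ is attained within distance $h$ of $x_i$. Inserting the minimizer for one value of $j$ into the function for the other gives $|\hat S_i(\mathbf x)-\hat S_{i-1}(\mathbf x)-x_i|\le h$. The $n$ errors add up to $0$. Sum them over the positions $k,\dots,l$, or over the remaining positions. $\triangleleft$

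Let $r_0$ be the least integer with $2^{r_0}>d/32$. A *level* is an integer $r\ge r_0$ with $2^{-r}\ge2h$. To a level we attach
$$\xi=2^rh_0,\qquad\mu=\min\{\xi,1/\xi\}^{1/4},\qquad\text{a prime }p\in[\mu d/400,\ \mu d/200].$$
We have
$$1/\Lambda\le\xi\le(1+\tau)/\tau\lesssim\sqrt d .\tag{2}$$
So $\mu\gtrsim d^{-1/8}$, the prime exists by Bertrand's postulate, and $p\gtrsim d^{7/8}$. Since $2^r\le1/h\lesssim d^{3/2}\log d$, we also have
$$p^2>2^r+p,\qquad p2^{-r}\gtrsim\frac\mu{\xi\Lambda}\gtrsim\frac{d^{-5/8}}{\log d}.\tag{3}$$

For $0\le i<2^r$ let $I_i=[i2^{-r},(i+1)2^{-r}]$. With $t',t,t''$ its left end, midpoint and right end, put
$$\varphi_i(s)=(s-t)_+-\tfrac12(s-t')_+-\tfrac12(s-t'')_+,\qquad W_i=\exp(\Lambda i2^{-r}/2).$$
The function $\varphi_i$ vanishes outside the interior of $I_i$, and $|\varphi_i|\le2^{-r}$.

For $\epsilon\in\{0,(p-1)/2\}$ write $i+\epsilon=bp+c$ with $0\le c<p$. By (3), $0\le b<p$. Define the unit vector
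$$u_i^\epsilon=p^{-1/2}\bigl(\exp(2\pi\mathrm i(b\nu^2+c\nu)/p)\bigr)_{\nu=0}^{p-1}\in\mathbb C^p .$$
For fixed $\epsilon$, different vectors with the same $b$ are orthogonal. Vectors with different $b$ have an inner product of modulus $p^{-1/2}$, by the evaluation of Gauss sums. For each $i$, one of the two values of $\epsilon$ gives the same $b$ to all $i'$ with $|i'-i|<p/5$.

We use the following test functions:

i. $\lfloor d/8\rfloor$ functions from lemma 1, ensuring $|x_i-y_i|\le9/d$ for all $i$;

ii. the $2^{r_0}\le d/16$ functions $s\mapsto(s-t)_+$, for $t\in2^{-r_0}\mathbb Z\cap[0,1[$;

iii. for each level and both $\epsilon$, the real and imaginary parts of the coordinates of $\sum_iW_i\varphi_i(s)u_i^\epsilon$.

The sum of $\mu$ over all levels is less than $13$. So iii contributes at most $0.26\,d$ functions, and the total is below $d/2$. Let $\mathbf x,\mathbf y$ have equal sums for all these functions, and put $V=U_{\mathbf x}-U_{\mathbf y}$.

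Claim 2. If $1\le j\le\kappa$, $t\in G$ and $|t-y_j|\le h$, then $|V(t)|\lesssim\omega h$.

$\triangleright$ Put $a_i=S_{\varphi_i}(\mathbf x)-S_{\varphi_i}(\mathbf y)$. This is the value of $V$ at the midpoint of $I_i$ minus the mean of its values at the ends. By ii, $V$ vanishes at all multiples of $2^{-r_0}$ in $[0,1]$. Successive linear interpolation therefore gives
$$|V(t)|\le\sum_{\text{levels}}|a_i|,$$
where on each level $i$ is chosen with $t\in I_i$.

Fix a level. By iii, $\sum_{i'}W_{i'}a_{i'}u_{i'}^\epsilon=0$. Taking the inner product with $u_i^\epsilon$, for the suitable $\epsilon$, gives
$$|a_i|\le p^{-1/2}\sum_{|i'-i|\ge p/5}\frac{W_{i'}}{W_i}\,|a_{i'}| .$$
Here $|a_{i'}|$ is at most $2^{-r}$ times the number of entries of $\mathbf x$ and $\mathbf y$ interior to $I_{i'}$.

The intervals with $i'<i$ in this sum contain at most $2n$ entries, and their weight ratios are at most $\exp(-\Lambda p2^{-r}/10)$. By (3), the intervals with $i'>i$ lie above $t+h+9/d$. By i they contain at most $2\kappa$ entries, and their weight ratios are at most $e^{\Lambda/2}$.

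We have $\kappa e^{\Lambda/2}\le2ne^{-\Lambda/2}$ and $\Lambda p2^{-r}/10\ge8(1+\tau)\mu/\xi$. Hence
$$|a_i|\lesssim\frac{nh_0}{\sqrt d}\cdot\frac1{\xi\sqrt\mu}\Bigl(e^{-8(1+\tau)\mu/\xi}+e^{-\Lambda/2}\Bigr).\tag{4}$$

The first exponential is at most $e^{1-\tau}e^{-8\mu/\xi}$. This is clear for $\tau\le1$. For $\tau>1$, (2) gives $\xi\le2$, so $\mu/\xi>1/8$. The quantity $e^{-8\mu/\xi}/(\xi\sqrt\mu)$ is at most $\xi^{-7/8}$ for $\xi\ge1$, and equals $\xi^{-9/8}\exp(-8\xi^{-3/4})$ for $\xi\le1$. Since $\xi$ doubles from level to level, its sum over the levels is bounded.

For the second exponential, (2) gives
$$e^{-\Lambda/2}\sum_{\text{levels}}\frac1{\xi\sqrt\mu}\lesssim(1+\Lambda^{9/8})e^{-\Lambda/2}\lesssim e^{-\Lambda/4}\le e^{-\tau}.$$
Summing (4), and using $n/\sqrt d=\omega Z$ and $Z/(1+Z)\le\min\{1,\tau\}$, we obtain
$$|V(t)|\lesssim\omega h_0\frac Z{1+Z}\lesssim\frac{\omega\tau}{d\Lambda}\lesssim\omega h.\quad\triangleleft$$

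Choose for $t$ a minimizer in the definition of $\hat S_j(\mathbf y)$ that lies within $h$ of $y_j$. Then $\hat S_j(\mathbf x)-\hat S_j(\mathbf y)\le V(t)$. By claim 2 and symmetry,
$$|\hat S_j(\mathbf x)-\hat S_j(\mathbf y)|\lesssim\omega h\tag{5}$$
for $0\le j\le\kappa$.

Now add the reflections $s\mapsto f(1-s)$ of all the test functions $f$. The total is still at most $d$. The identity is among the functions in ii, and
$$\hat S_j(\mathbf x^*)=j-S^{1n}(\mathbf x)+\hat S_{n-j}(\mathbf x).$$
So (5) now holds whenever $\min\{j,n-j\}\le\kappa$. This covers $j=k-1$ and $j=l$, whichever of its three possible values $\kappa$ takes. By claim 1, $\Delta(g)\lesssim\omega h$. ∎

**Theorem 7** (the number of traces) Let $d\ge1$.

a. If $d\ge\kappa$, then $E_d=0$.

b. If $d<\kappa$, then $E_d\ge1/(2d+2)$.

c. If $k=l$ and $d<\kappa$, then $E_d=1/(d+1)$.

Proof. a. We use the idea of Graeffe's method. By Newton's identities, the sums for the functions $e^{jMt}$, $j=1,\dots,q$, determine the elementary symmetric functions $\sigma_1,\dots,\sigma_q$ of $e^{Mx_1},\dots,e^{Mx_n}$. Now
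$$e^{MS^{1j}(\mathbf x)}\le\sigma_j\le2^ne^{MS^{1j}(\mathbf x)}.$$
So, for large $M$, these $q$ traces determine the $q$ largest entries with any prescribed accuracy. By reflection the same holds for the $q$ smallest. It suffices to know the $l$ largest entries, or the $n-k+1$ smallest. It also suffices to know the total sum, the $k-1$ largest and the $n-l$ smallest, which takes $n-w+1$ traces.

b. Given $g$, take $\mathbf u$ from lemma 2 and $j$ with $|u_j|\ge1/(d+1)$. Put the indices before $i_j$ at the first $j-1$ positions and those after it at the last $d+1-j$. Then $i_j$ is free in an interval $J$ of $n-d$ positions.

From $d<\kappa$ we get $n-d>n-l$, $n-d>k-1$ and $n-d\ge w$. So either $J=\{k,\dots,l\}$, or $J$ meets both this set and its complement. In the first case $S^{kl}(\mathbf x)-S^{kl}(\mathbf y)=u_j$. In the second, two choices of $i_j$ give values of this difference that differ by $u_j$. In both cases $\Delta(g)\ge|u_j|/2$.

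c. Here $d+1\le\min\{k,n-k+1\}$, so we can take $i_j=k$. This gives $\Delta(g)\ge|u_j|\ge1/(d+1)$. Lemma 1 gives the reverse inequality for $E_d$. ∎

**Theorem 8** (the least error) Let $d\ge1$ and $\Phi=\frac\omega d\min\{1,\tau/\Lambda\}$.

a. $E_d\lesssim\Phi$.

b. If $d\le\kappa/1000$, then $E_d\gtrsim\Phi$.

c. If $d\le\kappa/1000$ and $g(t)=(t,t^2,\dots,t^d)$, then $\Delta(g)\ge\omega/(16000\,d)$.

Proof. a. We have $Z\ge n/(\kappa\sqrt d)$, so $\tau\ge\Lambda/\sqrt d$ by concavity. Hence, if $d<d_0$ or $\tau>\Lambda/4$, then $\Phi\gtrsim\omega/d$ and lemma 1 applies. Otherwise lemma 6 applies.

b. By reflection assume $n-l\ge k-1$. Then $n-l\ge(n-w)/2\ge(\kappa-1)/2$. So both $l$ and $n-l$ are at least $\kappa/4$, and one of them is at least $n/2$. Put
$$\delta=\frac\kappa n,\qquad\sqrt\rho=\min\{\max\{1,Z\},\ n/\kappa\},\qquad R=4\sqrt{\rho d},\qquad a=\left\lceil\frac{\omega\min\{1,Z\}}{1000}\right\rceil,$$
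and let $N$ be the least integer allowed in lemma 4.

Given $g$, cut $[0,1]$ into $N$ equal intervals $I$ and apply lemma 4 to the sets $T(I)$. List them from left to right if $n-l\ge n/2$, and from right to left otherwise. We obtain an interval $[\alpha,\beta]$ of length $1/N$ satisfying the inclusion of lemma 5. In the first case $(r^-,r^+)=(R,\delta R)$, and in the second $(r^-,r^+)=(\delta R,R)$.

Since $\omega\min\{1,Z\}\max\{1,Z\}\sqrt d=n$, we have
$$aR\le\frac{4n}{1000}+\frac{4\sqrt d\,n}\kappa\le0.008\,n .$$
Also $a\le w$, and $5d+2a\le0.009\,\kappa$ because $\kappa\ge1000$. Hence
$$4aR+5d+2a\le n/2,\qquad4a\delta R+5d+2a\le\kappa/4 .$$
Lemma 5 gives $\Delta(g)\ge a/(4N)$. There are three cases.

- If $Z\le1$, then $a\gtrsim\omega Z\ge\omega\tau$ and $N\lesssim d\Lambda$.
- If $1\le Z\le n/\kappa$, then $a\gtrsim\omega$ and $2\rho\ge1+Z$, so $N\lesssim d(1+\Lambda/\tau)$.
- If $Z\ge n/\kappa$, then $a\gtrsim\omega$ and $N\lesssim d$.

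In each case $a/N\gtrsim\Phi$.

c. Again assume $n-l\ge k-1$. Let $[\alpha,\beta]$ have midpoint $1/2$ and length $1/(4d)$. Let $f$ be a polynomial of degree at most $d$, and let $O$ be its oscillation (maximum minus minimum) on $[0,1]$. Bernstein's inequality gives $|f'|\le2dO$ on $[\alpha,\beta]$, so the oscillation of $f$ there is at most $O/2$. It is therefore at most the sum of the oscillations on $[0,\alpha]$ and $[\beta,1]$.

These three oscillations are the support functions of the three sets in lemma 5. So the inclusion in that lemma holds with $r^-=r^+=1$. Apply it with $a=\lceil\omega/1000\rceil$, for which $6a+5d\le\kappa/4$. ∎

## 3. Traces Chosen One after Another

An *adaptive strategy* of length $r$ chooses continuous functions $g_1,\dots,g_r:[0,1]\to\mathbb R$ in turn. Each may depend in any deterministic way on the values $S_{g_j}(\mathbf x)$ obtained before it. We ask for the whole spectrum. Without adaptation, lemma 2 shows that this takes $n$ traces.

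Krieg, Novak and Ullrich [KNU] showed that about $\log_2n$ adaptive continuous measurements recover a vector in $\mathbb R^n$ with arbitrary accuracy. Part a below carries their idea of bisecting a set of colours over to traces. Part b shows that for traces the logarithm is necessary. Its proof uses additivity and does not apply to their general measurements.

**Theorem 9** a. For every $\varepsilon>0$ there is an adaptive strategy of length $\lfloor\log_2n\rfloor+2$ that determines all entries of every $\mathbf x\in\mathcal D_n$ to within $\varepsilon$.

b. If $2^r\le n$, then for every adaptive strategy of length $r$ there are $\mathbf x,\mathbf y\in\mathcal D_n$ which give the same answers and satisfy $|x_i-y_i|\ge2^{-r}$ for some $i$.

Proof. a. Let $s=\lfloor\log_2n\rfloor+1$, and cut $[0,1]$ into $N\ge2/\varepsilon$ equal cells. In each cell choose $2^s$ disjoint open intervals, one for each of $2^s$ colours. We maintain a set of $2^j$ colours whose intervals together contain fewer than $2^j$ entries of $\mathbf x$. This holds at the start with $j=s$.

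Split the current colours into two halves. Choose a continuous function with values in $[0,1]$ that equals $1$ on the middle thirds of the intervals of the first half and vanishes outside those intervals. If its sum is below $2^{j-1}$, keep the first half and shrink its intervals to their open middle thirds. Otherwise the intervals of the first half contain at least $2^{j-1}$ entries, and we keep the second half.

After $s$ steps we know one open interval in each cell that contains no entry. The complement of these consists of at most $N+1$ closed intervals, each of length at most $\varepsilon$. Take a continuous function equal to $(n+1)^\nu$ on the $\nu$-th of them. The digits of its sum in base $n+1$ give the number of entries in each.

b. Cut $[0,1]$ into $2^r$ equal closed cells. We allow one variable entry in each cell and set the other entries equal to $0$. A *continuum* is a nonempty compact connected set. By induction on $j$ we split the variable entries into $2^{r-j}$ groups, and give each group a continuum of values of its entries, such that:

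i. on this continuum the contribution of the group to each of the first $j$ sums is constant;

ii. one entry of the group reaches both ends of its cell on this continuum.

For $j=0$ take the cells themselves. At stage $j$, all points of the product of the continua give the same $j$ answers, and so lead to the same function $g_{j+1}$. Arrange the groups in pairs. For a pair with continua $C_1,C_2$, let $f_1,f_2$ be the contributions to $S_{g_{j+1}}$. Number them so that the oscillation of $f_1$ on $C_1$ is at most that of $f_2$ on $C_2$. Then there is a $c$ with
$$\max_{C_1}f_1+\min_{C_2}f_2\le c\le\min_{C_1}f_1+\max_{C_2}f_2 .$$

Claim. There is a continuum in $C_1\times C_2$ on which $f_1+f_2=c$ and on which the distinguished entry of the first group reaches both ends of its cell.

$\triangleright$ Let $\eta>0$. Take paths $\pi_1,\pi_2$, parametrized by $[0,1]$, in the respective products of cells and within distance $\eta$ of $C_1,C_2$. Let $\pi_1$ join two points of $C_1$ given by ii, and stay so close to $C_1$ that $\min_{C_1}f_1-\eta<f_1\circ\pi_1<\max_{C_1}f_1+\eta$. Let $\pi_2$ run from a maximizer of $f_2$ on $C_2$ to a minimizer. The function
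$$f_1(\pi_1(s))+f_2(\pi_2(t))-c+\eta(1-2t)$$
is positive for $t=0$ and negative for $t=1$. By the crossing theorem for the square, its zero set contains a continuum meeting both $s=0$ and $s=1$. Map this continuum by $(\pi_1,\pi_2)$ and let $\eta\to0$. A subsequence of the images converges in the Hausdorff metric, and the limit is the required continuum. $\triangleleft$

Merge each pair, using the continuum of the claim. At $j=r$ one group is left, and ii yields $\mathbf x$ and $\mathbf y$. The cells are ordered, so the distinguished entry has the same index in both. ∎

## 4. Applications to the Estimation of Eigenvalues

In each problem the matrices are Hermitian with spectrum in $[0,1]$, and the traces are chosen in advance. For spectra in $[m,M]$, multiply the errors by $M-m$.

Problem 1. Let $n=2k-1\ge3$. How closely can the median eigenvalue be enclosed?

Solution: Here $\kappa=k$. By theorem 7,
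$$E_1,E_2,\dots,E_{k-1}=\tfrac12,\tfrac13,\dots,\tfrac1k,\qquad E_k=0 .$$
In particular, if $n\ge5$, then for the trace together with any one continuous convex constraint there are data for which the best bounds on the median are at least $1/3$ apart.

Problem 2. Let $n=2l$. How closely can the sum of the upper half of the eigenvalues be enclosed?

Solution: Here $\omega=\kappa=n/2$, $Z=2/\sqrt d$ and $\Lambda=\log3$. For $d\le n/2000$, theorem 8 gives
$$E_d\asymp n\,d^{-3/2},\qquad\Delta(t,t^2,\dots,t^d)\asymp n/d .$$
The upper estimate for the powers is the known fact that equality of the first $d$ power sums implies $\sum|x_i-y_i|\lesssim n/d$ [KV, proposition 1]. So for large $n$, an error $\varepsilon n$ requires on the order of $\varepsilon^{-1}$ powers, but only $\varepsilon^{-2/3}$ well chosen traces.

Since $\kappa=n/2$, estimate (5) holds for all $j$. Thus one family of $d$ functions gives an error $O(nd^{-3/2})$ for all sub-sums at once.

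Problem 3. Let $q=n/l\ge2$. How closely can the sum of the $l$ largest eigenvalues be enclosed?

Solution: Here $\omega=\kappa=l$, so arbitrary accuracy requires exactly $l$ traces. For $d\le l/1000$, theorem 8 gives
$$E_d\asymp\frac ld\cdot\frac{\log(1+q/\sqrt d)}{\log(1+q)} .$$
This is of order $l/d$ for $d\le q$, where the step functions of lemma 1 already have the optimal order. It is of order $n/(d^{3/2}\log(1+q))$ for $d\ge q^2$.

## 5. Notes and Open Questions

a. The number $E_d$ is unchanged if only polynomials are admitted. Indeed, if $g^{(\nu)}\to g$ uniformly, then compactness of $\mathcal D_n$ gives $\limsup\Delta(g^{(\nu)})\le\Delta(g)$. Once $t^2$ is among the test functions, adding multiples of it makes the other polynomials strictly convex without changing the level sets. So for one sum and $d\ge2$ strictly convex sums, the kind of constraints used in [KMPV], the infimum of $\Delta$ lies between $E_{d+1}$ and $E_{d-1}$.

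b. For $\kappa/1000<d<\kappa$ we have only $1/(2d+2)\le E_d\lesssim\Phi$. These estimates have the same order when $\omega$ is bounded. It is open how $E_d$ passes from (1) to $0$ in general, for instance in problem 2.

c. All traces are assumed to be exact. The lower bounds hold all the more for perturbed data. The constructions in theorems 7a and 9a use numbers of very different sizes, and we make no claim about their numerical stability.

d. Theorem 9 leaves a gap of one trace. We also do not know how many adaptive traces a single prescribed sub-sum requires.
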